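\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,graphicx,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cond}[1]{\langle #1\rangle}
\newcommand{\CC}[2]{C\!\left(\frac{#1}{#2}\right)}

\begin{document}
\title{A Short Capacity Proof for Six Groups of Three-Receiver AWGN Broadcast Channels with Receiver Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the three-receiver AWGN broadcast channel with private messages, where each receiver may know messages intended for the others. Asadi, Ong, and Johnson divided the side information configurations into eight groups and found the capacity region of six, one group at a time. We prove their theorem with one converse and one decoding rule. The six groups are exactly those in which the sets of messages that the receivers lack from stronger receivers are nested. For any code, the entropy powers associated with these sets give a power allocation for a superposition code with the same rates. The proof extends to any number of receivers under this nesting condition and an acyclicity condition.
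\end{abstract}

\section{Introduction}
We give a short proof of the capacity theorem of Asadi, Ong, and Johnson~\cite{AOJ}. The theorem concerns private messages on the three-receiver additive white Gaussian noise broadcast channel (AWGN BC), and covers 48 of the 64 ways in which the receivers can know one another's messages.

\subsection{Background}
Without side information, superposition coding~\cite{Cover} is optimal for the AWGN BC, as Bergmans showed using the entropy power inequality (EPI)~\cite{Bergmans}. With side information, Tuncel solved the case in which every receiver wants everything~\cite{Tuncel}, and Wu solved the AWGN case with two receivers~\cite{Wu}. For three receivers with private messages, Yoo, Liu, and Xue determined the capacity region up to a constant gap~\cite{Yoo}.

\subsection{Existing Results and Contributions}
The proof in~\cite{AOJ} chooses among successive decoding, simultaneous decoding, and dirty paper coding according to the group and the receiver. Its converse derives 29 rate bounds separately for representative configurations, and then indicates how to modify them for the rest. The journal version~\cite{AOJjournal} removes dirty paper coding from these six groups, but still designs and analyzes the decoders group by group.

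Sima and Chen~\cite{Sima} gave inner and outer bounds for all configurations. Their inner bound uses Gelfand--Pinsker coding, rate splitting, and Fourier--Motzkin elimination. Their outer bound supplies a separate power allocation for each suitable sequence of receiver sets. Their tightness result includes 44 of the 48 configurations considered here; it omits four members of group~5.

Our proof starts from the observation that the six groups share one property, the nesting condition~\eqref{nested}. We use it twice.
\begin{itemize}
\item In the converse, we define the power allocation once, from the entropy powers of the nested sets. A single calculation then gives all the rate bounds for that allocation.
\item For achievability, every receiver applies the same threshold test to each layer from its own upward, and makes no intermediate decisions. The exponents of the tests add, so one estimate replaces the separate analyses of successive and simultaneous decoding.
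\end{itemize}
The individual groups appear only at the end, when we match the resulting region with the table of~\cite{AOJ}.

The encoders are those of~\cite{AOJ,AOJjournal}, and the tools are known. The acyclic-set argument comes from index coding~\cite{BarYossef,Yoo}, and was combined with Bergmans' method in~\cite{Sima}, which is the closest precursor of our converse. Threshold decoding is classical~\cite{Shannon}. Unwanted messages are decoded non-uniquely as in~\cite{Nair}, and one message is also tested in several layers in~\cite{Wang}. Like the earlier proofs, ours uses the EPI. We use Costa's theorem~\cite{Costa} only to confirm that the dirty paper scheme listed in~\cite{AOJ} is optimal as well.

\section{AWGN BC with Side Information}
The messages $M_1,M_2,M_3$ are independent, and $M_i$ consists of $nR_i$ uniform bits. The codeword $X\in\mathbb{R}^n$ is a function of the messages and satisfies $E\|X\|^2\le nP$, where $P>0$. Receiver $i$ observes $Y_i=X+Z_i$, where $Z_i\sim\mathcal{N}(0,N_iI_n)$ is independent of the messages and $0<N_1\le N_2\le N_3$.

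For a set $\cS$ of indices, write $M_\cS=(M_j)_{j\in\cS}$ and $R(\cS)=\sum_{j\in\cS}R_j$. Receiver $i$ knows $M_{\cO_i}$, where $i\notin\cO_i$, and must recover $M_i$. A triple of nonnegative rates is achievable if the average error probability can be made to vanish as $n\to\infty$. The capacity region is the closure of the set of such triples. Logarithms are to base two, and $C(q)=\frac12\log(1+q)$.

\section{Problem Classification}
We split the indices of the messages unknown to receiver $i$ into a lower and an upper part,
\begin{equation*}
\cL_i=\{j<i: j\notin\cO_i\},\qquad \cU_i=\{j\ge i: j\notin\cO_i\},
\end{equation*}
and put $\cL_4=\{1,2,3\}$. The eight groups of~\cite{AOJ} correspond to the eight values of $(\cL_2,\cL_3)$. Groups 4 and 7 are the two with $1\in\cL_2\setminus\cL_3$. The other six, listed in Table~\ref{tab}, are therefore characterized by
\begin{equation}\label{nested}
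\varnothing=\cL_1\subseteq\cL_2\subseteq\cL_3\subseteq\cL_4 .
\end{equation}

A set of receivers is \emph{acyclic} if it can be ordered so that no member knows the message of a later member. Receiver $i$ knows no message in $\cU_i$, so it can be placed first. Hence $\cU_i$ and its subsets are acyclic unless $i=1$ and
\begin{equation*}
\cO_1=\varnothing,\qquad 3\in\cO_2,\qquad 2\in\cO_3 .
\end{equation*}
We call such a configuration \emph{exceptional}. Under~\eqref{nested} there are three, one in each of groups $g=2,5,8$. They are denoted by $\mathcal{G}_{1g}\cup\mathcal{G}_{22}$ in~\cite{AOJ}.

\begin{table*}[t]
\caption{The six groups. The last column identifies the inequalities of each row, in order, as instances of~\eqref{cond}.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.9}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|c|l|l|l|l|l|}
\hline
Group & $\cL_2,\ \cL_3$ & $t_2/P,\ t_3/P$ & Codeword & Capacity region & Conditions\\
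\hline\hline
1 & $\{1\},\ \{1,2\}$ & $\alpha_1,\ \alpha_1+\alpha_2$ & $x_1(m_1)+x_2(m_2)+x_3(m_3)$ &
$R_1<\CC{\alpha_1P}{N_1}$, $R_2<\CC{\alpha_2P}{\alpha_1P+N_2}$, $R_3<\CC{\alpha_3P}{(\alpha_1+\alpha_2)P+N_3}$ &
$\cond{1,2},\cond{2,3},\cond{3,4}$\\
\hline
2 & $\{1\},\ \{1\}$ & $\alpha_1,\ \alpha_1$ & $x_1(m_1)+x_3(m_2,m_3)$ &
$R_1<\CC{\alpha_1P}{N_1}$, $R(\{2,3\}\setminus\cO_2)<\CC{\alpha_2P}{\alpha_1P+N_2}$, $R_3<\CC{\alpha_2P}{\alpha_1P+N_3}$ &
$\cond{1,2}=\cond{1,3},\cond{2,4},\cond{3,4}$\\
\hline
3 & $\varnothing,\ \{1,2\}$ & $0,\ \alpha_1$ & $x_2(m_1,m_2)+x_3(m_3)$ &
$R(\{1,2\}\setminus\cO_1)<\CC{\alpha_1P}{N_1}$, $R_2<\CC{\alpha_1P}{N_2}$, $R_3<\CC{\alpha_2P}{\alpha_1P+N_3}$ &
$\cond{1,3},\cond{2,3},\cond{3,4}$\\
\hline
5 & $\varnothing,\ \{1\}$ & $0,\ \alpha_1$ & $x_2(m_1,m_2)+x_3(m_2,m_3)$ &
$\rho_{14}<\CC{P}{N_1}$, $R_1<\CC{\alpha_1P}{N_1}$, $R(\{2,3\}\setminus\cO_2)<\CC{P}{N_2}$, $R_3<\CC{\alpha_2P}{\alpha_1P+N_3}$ &
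$\cond{1,4},\cond{1,3},\cond{2,4},\cond{3,4}$\\
\hline
6 & $\varnothing,\ \{2\}$ & $0,\ \alpha_1$ & $x_2(m_1,m_2)+x_3(m_1,m_3)$ &
$\rho_{14}<\CC{P}{N_1}$, $R_2<\CC{\alpha_1P}{N_2}$, $R_3<\CC{\alpha_2P}{\alpha_1P+N_3}$ &
$\cond{1,4},\cond{2,3},\cond{3,4}$\\
\hline
8 & $\varnothing,\ \varnothing$ & $0,\ 0$ & $x_3(m_1,m_2,m_3)$ &
$\rho_{14}<\CC{P}{N_1}$, $R(\{2,3\}\setminus\cO_2)<\CC{P}{N_2}$, $R_3<\CC{P}{N_3}$ &
$\cond{1,4},\cond{2,4},\cond{3,4}$\\
\hline
\end{tabular}}

\smallskip
{\footnotesize Here $\rho_{14}=\sum_{j\notin\cO_1}R_j$. In an exceptional configuration, $\rho_{14}=R_1+\max\{R_2,R_3\}$ instead, and $m_2\oplus m_3$ replaces both $m_2$ and $m_3$.}
\end{table*}

\section{Transmission Scheme}
In this section, we first describe one scheme and one rate region for the six groups, and state the capacity theorem. We then state an extension to more receivers.

\subsection{Deriving the Capacity for the Six Groups}
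Choose \emph{levels} $0=t_1\le t_2\le t_3\le t_4=P$. Layer $l\in\{1,2,3\}$ carries the messages with indices in
\begin{equation*}
\cV_l=\{1,\dots,l\}\setminus\cL_l .
\end{equation*}
These are $M_l$ and the messages of stronger receivers that receiver $l$ knows. Draw all codewords $x_l(m_{\cV_l})$ independently, those of layer $l$ from $\mathcal{N}(0,(t_{l+1}-t_l)I_n)$, and transmit
\begin{equation}\label{code}
x_1(m_{\cV_1})+x_2(m_{\cV_2})+x_3(m_{\cV_3}).
\end{equation}
In an exceptional configuration, apply this encoder to $(m_1,w,w)$, where $w=m_2\oplus m_3$ is the bitwise XOR after the shorter message is padded with zeros.

Table~\ref{tab} is obtained by giving zero power to each layer $l$ with $\cL_{l+1}=\cL_l$, and writing $\alpha_1P,\alpha_2P,\dots$ for the powers of the other layers. For group~2, the scheme listed in~\cite{AOJ} is a \emph{dirty paper variant}: it uses no XOR, and encodes $m_1$ by dirty paper coding against $x_3(m_2,m_3)$.

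To describe the rates, define for $j\le k$
\begin{equation*}
c_i(j,k)=\frac12\log\frac{t_k+N_i}{t_j+N_i}=\sum_{l=j}^{k-1}c_i(l,l+1).
\end{equation*}
This quantity is nonincreasing in $i$. Let $\rho_{ik}=R(\cU_i\cap\cL_k)$, except that $\rho_{14}=R_1+\max\{R_2,R_3\}$ in an exceptional configuration. For each pair $(i,k)$ with $i\in\cL_k$, \emph{condition $\cond{i,k}$} is
\begin{equation}\label{cond}
\rho_{ik}\le c_i(i,k).
\end{equation}
Let $\mathcal{R}$ be the set of rate triples that satisfy all these conditions for some choice of levels. It is closed, because the levels range over a compact set.

The following is Theorem~1 of~\cite{AOJ}, with the description by $\mathcal{R}$ added.

\begin{theorem}\label{main}
For a configuration outside groups 4 and 7, the capacity region equals $\mathcal{R}$. It also equals the closure of the set of triples that satisfy the corresponding row of Table~\ref{tab} for some $\alpha_j\ge0$ summing to one. The scheme in that row is optimal, and in group~2 so is the dirty paper variant.
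\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\subsection{Extending the Result to More Receivers}
For $K$ receivers with $0<N_1\le\dots\le N_K$, define $\cL_i$, $\cU_i$, and $c_i$ as above, with $\cL_{K+1}=\{1,\dots,K\}$.

\begin{corollary}\label{many}
Suppose that $\cL_1\subseteq\dots\subseteq\cL_K$ and that every $\cU_i$ is acyclic. A rate tuple is in the capacity region if and only if there are levels $0=t_1\le\dots\le t_{K+1}=P$ such that $R(\cU_i\cap\cL_k)\le c_i(i,k)$ whenever $i\in\cL_k$.
\end{corollary}

The proof is at the end of the appendix.

\section{Conclusion}
We have derived the capacity regions of the six groups from the nesting condition~\eqref{nested}. In the converse, it ensures that no weaker receiver uses a message in $\cL_i$ as side information. For achievability, it ensures that no layer examined by receiver $i$ carries such a message. The condition fails in groups 4 and 7, which we have not addressed; see~\cite{AOJjournal,Sima} for results on those groups.

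\section*{Appendix}
We prove a converse lemma and an achievability lemma, both under~\eqref{nested}, and then deduce Theorem~\ref{main}. We use the conditional EPI~\cite[p.~22]{NIT} in the following form. Let $W$ be discrete, let $Y\in\mathbb{R}^n$ have finite $h(Y\mid W)$, and let $Z\sim\mathcal{N}(0,\sigma^2I_n)$ be independent of $(Y,W)$. Then
\begin{equation}\label{epi}
2^{\frac2n h(Y+Z\mid W)}\ge 2^{\frac2n h(Y\mid W)}+2\pi e\sigma^2 .
\end{equation}

\begin{lemma}\label{converse}
Every achievable triple lies in $\mathcal{R}$.
\end{lemma}
\begin{IEEEproof}
Each receiver's error probability depends only on its own channel. We may therefore assume that $Y_{i+1}$ is $Y_i$ plus independent Gaussian noise of variance $N_{i+1}-N_i$. Given a code and a set $\cA\subseteq\{1,2,3\}$, define $p_i(\cA)$ by
\begin{equation*}
h(Y_i\mid M_{\cA^c})=\frac n2\log 2\pi e\big(p_i(\cA)+N_i\big).
\end{equation*}
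Then $p_i(\varnothing)=0$, and $p_i(\cA)\le P$ by the Gaussian maximum entropy bound. Also, $p_i(\cA)$ is nondecreasing in $\cA$ because conditioning reduces entropy, and nondecreasing in $i$ by~\eqref{epi}. Set
\begin{equation*}
t_i=p_i(\cL_i)\quad(i=1,2,3),\qquad t_4=P .
\end{equation*}
By~\eqref{nested}, these are valid levels, and
\begin{equation}\label{sandwich}
t_i\le p_i(\cL_k)\le t_k\qquad\text{for } i<k .
\end{equation}

Let $i<k$, let $\cS\subseteq\cU_i\cap\cL_k$ be acyclic, and put $\cB=(\cS\cup\cL_i)^c$. A receiver $j\in\cS$ knows no message in $\cL_i$, since $j\ge i$ and so $\cL_i\subseteq\cL_j$. Thus every element of $\cO_j$ either lies in $\cB$ or precedes $j$ in the acyclic order of $\cS$. The chain rule in that order, data processing, and Fano's inequality give
\begin{align*}
H(M_\cS\mid Y_i,M_\cB)&\le\sum_{j\in\cS}H(M_j\mid Y_i,M_{\cO_j})\\
&\le\sum_{j\in\cS}H(M_j\mid Y_j,M_{\cO_j})=o(n).
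\end{align*}
Since $\cB\cup\cS=\cL_i^c$, it follows that
\begin{align*}
R(\cS)-o(1)&\le\frac1n I(M_\cS;Y_i\mid M_\cB)\\
&=\frac12\log\frac{p_i(\cS\cup\cL_i)+N_i}{p_i(\cL_i)+N_i}\le c_i(i,k),
\end{align*}
where the last step uses $\cS\cup\cL_i\subseteq\cL_k$ and~\eqref{sandwich}.

Take $\cS=\cU_i\cap\cL_k$. For $\cond{1,4}$ in an exceptional configuration, take $\cS=\{1,2\}$ and $\cS=\{1,3\}$ instead. Letting $n\to\infty$ along a subsequence on which the levels converge gives all the conditions~\eqref{cond}.
\end{IEEEproof}

\begin{lemma}\label{direct}
If all the conditions~\eqref{cond} hold strictly, then the scheme~\eqref{code} achieves $(R_1,R_2,R_3)$.
\end{lemma}
\begin{IEEEproof}
Scale the levels down slightly, keeping the conditions strict. The event $\|X\|^2>nP$ then has vanishing probability, and on it we send zero instead. It remains to show that the error probability of~\eqref{code}, averaged over the codebooks, vanishes. Fix the transmitted messages, a receiver $i$, and a small $\delta>0$.

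\emph{Decoding.} By~\eqref{nested}, the layers $l\ge i$ carry no message in $\cL_i$. A guess of $M_{\cU_i}$ and the side information therefore determine codewords $x'_i,\dots,x'_3$. For $i\le l\le4$, let $r_l=Y_i-\sum_{j=l}^3x'_j$, and let $\phi_l$ be the density of $\mathcal{N}(0,(t_l+N_i)I_n)$. The guess is accepted if
\begin{equation}\label{test}
\frac{\phi_l(r_l)}{\phi_{l+1}(r_{l+1})}\ge 2^{n(c_i(l,l+1)-\delta)}\quad\text{for } l=i,\dots,3 .
\end{equation}
The receiver outputs the value of $M_i$ in any accepted guess.

For the correct guess, $r_l$ has density $\phi_l$, so $-\frac1n\log\phi_l(r_l)\to\frac12\log2\pi e(t_l+N_i)$ in probability. This guess is thus accepted with probability tending to one.

Say that a guess \emph{changes} layer $l$ if its index in that layer differs from the transmitted one. In that case $x'_l$ is independent of $(Y_i,x'_{l+1},\dots,x'_3)$. Condition on these variables, which fix $r_{l+1}$ and the tests above layer $l$. Since $r_l=r_{l+1}-x'_l$ and Gaussian variances add under convolution, $\phi_l(r_l)$ has conditional mean $\phi_{l+1}(r_{l+1})$. By Markov's inequality, test $l$ is passed with conditional probability at most $2^{-n(c_i(l,l+1)-\delta)}$. Multiplying from the top layer down, a guess that changes the layers in $\cT\subseteq\{i,\dots,3\}$ is accepted with probability at most
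\begin{equation}\label{product}
2^{-n\left(\sum_{l\in\cT}c_i(l,l+1)-3\delta\right)} .
\end{equation}

\emph{Counting.} Suppose first that the configuration is not exceptional. Let $i\in\cS\subseteq\cU_i$. At most $2^{nR(\cS)}$ guesses are wrong exactly on $\cS$, and they change the layers in $\cT=\{l\ge i:\cS\cap\cV_l\ne\varnothing\}$. By~\eqref{product} and the union bound, it suffices to show that
\begin{equation}\label{need}
R(\cS)<\sum_{l\in\cT}c_i(l,l+1).
\end{equation}
Let $k$ be the least index with $\cS\subseteq\cL_k$. If $\cT$ contains $i,\dots,k-1$, then~\eqref{need} follows from $\cond{i,k}$. Now $\cT$ contains $i$, and it contains $k-1$ because $\cS$ lies in $\{1,\dots,k-1\}$ but not in $\cL_{k-1}$. The only remaining case is therefore $(i,k)=(1,4)$ with $\cT=\{1,3\}$. Then $2\notin\cS$ and $1\in\cL_2$, so $\cond{1,2}$ and $\cond{3,4}$ give $R(\cS)\le R_1+R_3<c_1(1,2)+c_1(3,4)$.

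In an exceptional configuration, this count still applies to receivers 2 and 3. Each knows the other's message, so a wrong value of its own gives a wrong $w$. Receiver 1 guesses $(m_1,w)$. The guesses with only $m_1$ wrong are the case $\cS=\{1\}$ above. Those with both entries wrong number at most $2^{n\rho_{14}}$ and change all three layers, so $\cond{1,4}$ suffices for them.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Let $\mathcal{R}'$ be the closed region given by Table~\ref{tab}. By Lemma~\ref{converse}, it is enough to show that $\mathcal{R}\subseteq\mathcal{R}'$ and that the stated schemes achieve $\mathcal{R}'$.

Take a triple in $\mathcal{R}$ and its levels. For $k=2$ and then $k=3$, lower $t_k$ to $t_{k-1}$ if $\cL_k=\cL_{k-1}$. This relaxes the conditions $\cond{k,\cdot}$ and turns each $\cond{i,k}$ into $\cond{i,k-1}$, so all conditions still hold. The levels now have the form shown in the table, and the inequalities of the row hold non-strictly. To make them strict, multiply the rates by $1-\epsilon$ and perturb the $\alpha_j$ slightly so that all are positive. Letting $\epsilon\to0$ shows that $\mathcal{R}\subseteq\mathcal{R}'$.

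Next, the strict inequalities of a row imply the conditions that the row omits. In groups 1, 3, and 6, each omitted $\cond{i,k}$ follows, in order of increasing $k$, by adding $\cond{i,k-1}$ and $\cond{k-1,k}$. Groups 5 and 8 omit none. Group~2 omits only $\cond{1,4}$, and there $t_2=t_3$ gives
\begin{equation*}
\rho_{14}\le R_1+\max\{\rho_{24},R_3\}<c_1(1,2)+c_1(2,4)=c_1(1,4).
\end{equation*}
The first inequality holds because $\rho_{14}$ includes the sum $R_2+R_3$ only when $\rho_{24}=R_2+R_3$. By Lemma~\ref{direct}, the schemes in the table achieve $\mathcal{R}'$. This establishes the capacity region.

Finally, consider the dirty paper variant. Costa's result~\cite{Costa} is as follows. Let $s$ be i.i.d.\ Gaussian interference known to the encoder, and let $R_1<C(\alpha_1P/N_1)$. Then his random binning code conveys $M_1$ over $Y_1=x_1+s+Z_1$ with vanishing error probability, using an input selected by joint typicality so that $\|x_1\|^2/n\to\alpha_1P$ and $x_1^{\mathsf T}s/n\to0$ in probability. Taking $s=x_3(M_2,M_3)$ serves receiver~1. For $i=2,3$, the test~\eqref{test} at the correct guess depends only on $\|x_1+Z_i\|^2/n$ and $\|Y_i\|^2/n$. These, and $\|X\|^2/n$, have the same limits as before, and the untransmitted codewords of layer~3 remain independent of $Y_i$. The proof of Lemma~\ref{direct} therefore applies to these two receivers, for which it needs only $\cond{2,4}$ and $\cond{3,4}$.
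\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{many}]
Every $\cU_i\cap\cL_k$ is acyclic, so the proof of Lemma~\ref{converse} applies with $K$ receivers in place of three. For achievability, shrink the rates and perturb the levels to be distinct, so that the conditions are strict. Use $K$ layers, and let layer $l$ carry \emph{all} the messages outside $\cL_l$. The layers $l\ge i$ still carry no message in $\cL_i$, so the decoder~\eqref{test} and the bound~\eqref{product} apply with $K$ in place of $3$. A guess that is wrong exactly on $\cS\ni i$ changes layer $l\ge i$ if and only if $\cS\not\subseteq\cL_l$. Hence $\cT=\{i,\dots,k-1\}$, where $k$ is least with $\cS\subseteq\cL_k$, and~\eqref{need} follows from $R(\cU_i\cap\cL_k)<c_i(i,k)$.
\end{IEEEproof}

\end{document}
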